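# Robust Regression via Online Feature Selection in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression when the features arrive one at a time, only a few can be stored, and an adversary who sees all the data changes an $\varepsilon$ fraction of the responses. The guarantee of Zhang et al. for this problem leaves a constant fraction of the initial loss. Other robust methods that can be run on a feature stream are known to converge geometrically. For Gaussian features and any $\varepsilon<\varepsilon_0\approx0.239$, we give a polynomial-time algorithm that converges faster than geometrically. With enough samples, its relative error after $T$ passes is $(C\varepsilon\sqrt{\log(e/\varepsilon)/T})^T$, plus a noise term. We prove an unconditional lower bound for all algorithms whose memory is polynomially smaller than the number of features. It matches up to a factor $O(\log^{3/2}(e/\varepsilon))$ in the base. For fixed $\varepsilon>0$, noiseless recovery to relative accuracy $\nu$ therefore takes $(2+o(1))\log(1/\nu)/\log\log(1/\nu)$ passes.

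## I. Introduction

When a regression problem has too many features to keep in memory, the learner must judge each feature by comparing it with the current residual. Corrupted responses distort this comparison, and they are hard to recognize before the right features have been found.

Zhang, Lei, Zhao, Boedihardjo and Lu [1] formulated this problem and proposed the RoOFS algorithm. Let $f_S$ be the squared loss on a sample set $S$, and let $S_*$ be the uncorrupted set. Under a restricted strong convexity assumption, their main theorem states that

$$
f_{\hat S}(\hat\beta)-f_{S_*}(\beta^*)\le \frac{\alpha\lambda}{1+\alpha}f_{S_*}(0)+\Big(\frac{\lambda}{1+\alpha}-1\Big)f_{S_*}(\beta^*). \tag{1}
$$

Here $\lambda\ge1$, and $\alpha^{-1/2}$ is the step length times the convexity parameter. For stable step lengths $\alpha$ is bounded below. So (1) does not imply recovery, even without noise.

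We determine how small the coefficient of $f_{S_*}(0)$ can be made with $T$ passes, for the Gaussian design used in the experiments of [1]. With $n$ samples, $p$ features and sparsity $k$, put

$$
\omega=\sqrt{k\log p/n},\qquad \tau=\varepsilon\sqrt{\log(e/\varepsilon)}+\omega .
$$

The contributions are the following.

- *An algorithm with superlinear convergence.* It stores $O(Tk)$ features. When $n\ge CT^2k\log p$, it achieves
$$\|\hat\beta-\beta^*\|\le (C\tau/\sqrt T)^T\|\beta^*\|+C\tau\sigma,$$
where $\sigma$ is the noise level. The coefficient of $f_{S_*}(0)$ in (1) becomes $(C\tau^2/T)^T$. Theorem 5 gives a bound for all $n\ge Ck\log p$.
- *A nearly matching lower bound.* Corruption alone forces relative error $(c\varepsilon/(\sqrt T\log(e/\varepsilon)))^T$ on every small-memory algorithm, whatever its running time and however many samples it has (Theorem 8).
- *The pass complexity, with its leading constant.* Together the two bounds give the optimal number of passes up to a factor $1+o(1)$ (Corollary 9).

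Our design assumption is stronger than that of [1]. Section VI shows that a well-conditioned design alone does not allow superlinear convergence.

Section II discusses earlier work, and Section III defines the problem. Section IV gives the algorithm, Section V its analysis, and Section VI the lower bounds. Section VII concludes.

## II. Related Work

### A. Robust Regression Model

Dwork et al. [3] found the threshold $\varepsilon_0\approx0.239$ for $L_1$ regression with Gaussian features. Karmalkar and Price [4] extended it to sparse regression. Dalalyan and Thompson [5] obtained nearly minimax error with a penalized Huber loss. Diakonikolas et al. [6] studied optimal rates and computational barriers under response contamination. These works place no limit on memory.

The closest algorithms are hard thresholding methods, because a thresholded gradient step can be carried out in one pass. Bhatia et al. [2], Shen et al. [7] and Xu et al. [8] prove geometric convergence under various design and outlier assumptions. This gives $O(\log(1/\nu))$ iterations for accuracy $\nu$. Peng et al. [9] prove local superlinear convergence of reweighted least squares, but each of their iterations solves a problem in all the features. We know of no earlier superlinear rate or pass lower bound for corrupted responses with streaming features.

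### B. Online Feature Selection

RoOFS builds on the substitution method of Yang et al. [10]. Elenberg et al. [11] study streaming selection for weakly submodular objectives and show that the arrival order matters. The memory lower bounds of [12], [13] concern streams of samples.

We borrow several ideas. Adding many features per round and refitting is the scheme of stagewise matching pursuit [14]. The Newton correction is a one-step estimator [15]. Bounding a sum of contraction ratios and then applying the AM–GM inequality is familiar from conjugate gradients [16]. Our pass elimination is in the tradition of pointer chasing [17]. The hard instances use Huber's density [19] and, in Theorem 8(c), moment matching as in [18].

## III. Problem Formulation

Let $x_{ij}$, for $1\le i\le n$ and $0\le j\le p$, be independent standard Gaussians. Coordinate $0$ is unobserved noise, and the other coordinates form $X\in\mathbb R^{p\times n}$. Vectors in $\mathbb R^p$ are given a zero in coordinate $0$ when needed. The responses are

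$$
y_i=\langle x_i,\beta^*\rangle+\sigma x_{i0}+u_i,\qquad \|\beta^*\|_0\le k,\quad \|u\|_0\le\varepsilon n. \tag{2}
$$

The adversary chooses $u$ after seeing $\beta^*$ and all the $x_{ij}$. The learner knows $y$. In each pass it receives the features $X_1,\dots,X_p\in\mathbb R^n$ in this order. The support of $\beta^*$ is arbitrary, so the order is worst-case.

| Notation | Meaning |
|---|---|
| $O$, $S_*$ | the support of $u$, and its complement |
| $f_S(\beta)$ | $\sum_{i\in S}(y_i-\langle x_i,\beta\rangle)^2$ |
| $P_If$, $P_nf$ | $\frac1n\sum_{i\in I}f(x_i)$, and the same with $I=[n]$ |
| $Ef$ | the mean of $f$ at a fresh standard Gaussian vector |
| $v_J$ | $v$ with the coordinates outside $J$ set to zero |
| $H_k(v)$ | $v$ with all but its $k$ largest entries in magnitude set to zero |
| $t_0$, $\varepsilon_0$ | $\sqrt{2\log2}$, and $\Pr(\lvert N(0,1)\rvert>t_0)\approx0.239$ |

Unmarked norms are Euclidean. In Sections IV and V we fix $\bar\varepsilon<\varepsilon_0$ and assume

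$$
0\le\varepsilon\le\bar\varepsilon,\qquad n\le p,\qquad \omega\le c_0 . \tag{3}
$$

The positive constants $c,C,c_0$ depend only on $\bar\varepsilon$, and $c_0$ is chosen last. We set

$$
a_0=\varepsilon_0-\bar\varepsilon,\qquad K=\lceil128/a_0^2\rceil,\qquad \lambda=a_0/(4\sqrt k).
$$

From here on, $\lambda$ has this meaning. A vector is *sparse* if it has at most $Kk$ nonzero entries.

## IV. The Proposed Methodology

The algorithm ranks the incoming features by two scores. The first comes from an $L_1$ fit and guarantees some progress in every pass. The second gives little weight to very large residuals and produces the superlinear rate. It uses $\psi(z)=z/(1+z^2)$, which has bounded second derivative and satisfies

$$
|\psi|\le\tfrac12,\qquad |z\psi(z)|\le1,\qquad |\psi'|\le1,\qquad 0\le1-\psi'(z)\le3z^2 . \tag{4}
$$

**Definition 1 (Robust score).** For $\beta$ with residuals $r_i=y_i-\langle x_i,\beta\rangle$, let $s(\beta)=1000\operatorname{median}_i|r_i|$ and

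$$
G_j(\beta)=\frac1n\sum_i\psi\Big(\frac{r_i}{s(\beta)}\Big)x_{ij},\qquad 
\hat\kappa(\beta)=\max\Big\{\frac12,\ \frac1n\sum_i\psi'\Big(\frac{r_i}{s(\beta)}\Big)\Big\}.
$$

**Algorithm 1.** Start with the retained set $\Psi_0=\emptyset$. For $t=0,1,\dots,T$:

1. Let $b_t$ minimize $\frac1n\|y-X^\top b\|_1+\lambda\|b\|_1$ over vectors $b$ supported on $\Psi_t$. Let $w_t\in[-1,1]^n$ be a dual solution, and write $g_t=Xw_t/n$.
2. With $\bar b=H_k(b_t)$, set $\beta_t=H_k\big(\bar b+s(\bar b)G(\bar b)_{\Psi_t}/\hat\kappa(\bar b)\big)$.
3. If $t=T$, return $\hat\beta=\beta_T$.
4. Make one pass. Keep the $Kk$ features with largest $|g_{t,j}|$ and the $Kk$ features with largest $|G_j(\beta_t)|$. Add them to $\Psi_t$ to form $\Psi_{t+1}$.

If a scale $s(\beta)$ is ever zero, the algorithm returns that $\beta$, which equals $\beta^*$ by Lemma 2. The dual solution in step 1 satisfies the optimality conditions

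$$
\langle w_t,y-X^\top b_t\rangle=\|y-X^\top b_t\|_1,\qquad 
\|(g_t)_{\Psi_t}\|_\infty\le\lambda,\qquad 
\langle g_t,b_t\rangle=\lambda\|b_t\|_1. \tag{5}
$$

Steps 1 and 2 use only retained features. Step 4 computes two inner products per feature and maintains two lists by substitution. At most $2KkT$ features are stored. The algorithm needs $k$ and $\bar\varepsilon$, but not $\varepsilon$, $\sigma$ or $\|\beta^*\|$.

## V. Theoretical Analysis

A corrupted sample can act in two ways. Its false response matters mainly in the passes whose residual scale is comparable to $|u_i|$. In later passes the sample is effectively deleted, and this still biases the score. We show that the deletion biases of successive passes are controlled by martingales, so they add up to order $\sqrt T$.

**Definition 2 (Triangular family).** Sparse vectors $v_t,\theta_t$ ($0\le t<T$) of norm at most one form a triangular family if the $\theta_t$ have pairwise disjoint supports and $\operatorname{supp}v_s\cap\operatorname{supp}\theta_t=\emptyset$ whenever $s\le t$. The partial sums of the family are

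$$
N_j(x)=\sum_{t<j}\psi(\langle x,v_t\rangle)\langle x,\theta_t\rangle,\qquad 0\le j\le T.
$$

**Lemma 1.** Under (3), the following hold with probability at least $1-1/p$.

- **(D1)** For all sparse $v,\theta,\theta'$ of norm at most one,
$$|(P_n-E)\psi'(\langle x,v\rangle)|+|(P_n-E)\psi'(\langle x,v\rangle)\langle x,\theta\rangle\langle x,\theta'\rangle|\le C\omega .$$
In particular $P_n\langle x,\theta\rangle^2\le2$.
- **(D2)** For all sparse unit $\theta$ and all $I$ with $|I|\le\alpha n$, $\alpha\le1$, we have $P_I\langle x,\theta\rangle^2\le C(\alpha\log(e/\alpha)+\omega^2)$.
- **(D3)** For all sparse unit $\theta$, at most $n/5$ samples have $|\langle x_i,\theta\rangle|\le0.1$. Hence $P_I\langle x,\theta\rangle^2\ge1/200$ when $|I|\ge3n/4$.
- **(D4)** For all $v\in\mathbb R^p$ and $|I|\le\varepsilon n$, we have $(P_n-2P_I)|\langle x,v\rangle|\ge a_0\|v\|-\lambda\|v\|_1$.
- **(D5)** If $T\le k$, every triangular family and every $|I|\le\varepsilon n$ satisfy $P_I\max_j|N_j|\le C\tau(\sqrt T+T\sqrt\omega)$. If the family has at most $3k$ nonzero entries in total, then also $|P_nN_T|\le C\omega\sqrt T$.

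On the same event, these properties survive any change of the $x_{ij}$ by at most $p^{-10}$ each.

*Proof.* We may restrict to the event that all $|x_{ij}|\le p$. Approximate sparse vectors within $p^{-20}$, without enlarging their supports, by nets of the unit ball and unit sphere of size $e^{Ck\log p}$. This approximation, and the allowed change in the $x_{ij}$, move each inner product and each continuous average below by $O(p^{-5})$, which is negligible compared with $\omega$. So union bounds over the nets suffice.

For (D1) the summands are uniformly subexponential, and Bernstein's inequality applies. For (D2) use $\Pr(\chi^2_m>2m+3\ell)\le e^{-\ell}$ with $m=|I|$ and $\ell=m\log(en/m)+Ck\log p$. For (D3) use Hoeffding's inequality and $\Pr(|N(0,1)|\le0.2)<0.16$.

Property (D4) is essentially due to [3], [4]. For a sparse unit $v$ and $z=\langle x,v\rangle$,

$$
(P_n-2P_I)|z|\ge P_n\big(|z|-2(|z|-t_0)_+\big)-2t_0\varepsilon .
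$$

Since $E|z|1_{|z|>t_0}=\frac12E|z|$, the right side has mean $2t_0(\varepsilon_0-\varepsilon)\ge2a_0$. It is uniformly within $C\omega\le a_0$ of its mean. Split a general $v$ into blocks $v^0,v^1,\dots$ of $Kk$ entries in decreasing order of magnitude. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt{Kk}$, and

$$
(P_n-2P_I)|\langle x,v\rangle|\ge a_0\|v^0\|-\sqrt2\sum_{j\ge1}\|v^j\|\ge a_0\|v\|-\lambda\|v\|_1 .
$$

For (D5), fix a family. The variable $\langle x,\theta_t\rangle$ is independent of the collection of all $\langle x,v_s\rangle$ with $s\le t$ and all $\langle x,\theta_s\rangle$ with $s<t$. So $N_j$ is a martingale whose increments are conditionally Gaussian with variance at most $1/4$. Doob's inequality gives $\Pr(\max_j|N_j|>z)\le2e^{-2z^2/T}$. Hence for fixed $I$, with probability at least $1-e^{-\ell}$,

$$
P_I\max_j|N_j|\le C\sqrt T\big(\varepsilon+\sqrt{\varepsilon\ell/n}\big).
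$$

The choice $\ell=\varepsilon n\log(e/\varepsilon)+CTk\log p$ covers all $I$ and all families in the net. The first claim follows because $\sqrt\varepsilon\,\omega\le\tau\sqrt\omega$. Families with at most $3k$ nonzero entries have a net of size $e^{Ck\log p}$. Since $N_T$ is centered and sub-Gaussian with parameter $C\sqrt T$, the second claim follows. ∎

The rest of this section is deterministic given (D1)–(D5).

**Lemma 2.** Let $\|\beta\|_0\le k$, $v=(\sigma,\beta^*-\beta)$ and $s=s(\beta)$. Then $100\|v\|\le s\le3000\|v\|$. If $v\ne0$, then $\kappa=E\psi'(\langle x,v\rangle/s)$ lies in $[1/2,1]$, and for every set $J$ of at most $3k$ features,

$$
\|(G(\beta)-\kappa v/s)_J\|\le C\tau,\qquad |\hat\kappa(\beta)-\kappa|\le C\tau .
$$

*Proof.* The residuals are $r_i=\langle x_i,v\rangle+u_i$, and the case $v=0$ is clear. By (D3), at most $n/5+n/4$ of them have $|r_i|\le0.1\|v\|$. By (D1) and Markov's inequality, at most $2n/9+n/4$ have $|r_i|>3\|v\|$. Both counts are below $n/2$, which gives the bounds on $s$. The bounds on $\kappa$ follow from (4).

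For a unit $\theta$ supported on $J$,

$$
\psi(\langle x,v/s\rangle)\langle x,\theta\rangle=\int_0^1\psi'(z\langle x,v/s\rangle)\langle x,v/s\rangle\langle x,\theta\rangle\,dz .
$$

By (D1), the empirical mean of this function is within $C\omega$ of its expectation. That expectation is $\kappa\langle v,\theta\rangle/s$ by Gaussian integration by parts. Corruption changes the empirical mean by at most $P_O|\langle x,\theta\rangle|$, which is at most $C\tau$ by Cauchy–Schwarz and (D2). It changes the mean of $\psi'$ by at most $2\varepsilon$, so (D1) also gives the last claim. ∎

Let $m_t=\beta^*-\beta^*_{\Psi_t}$ be the part of the signal not yet retained, and let $d_t=\|m_t\|$. The sequence $d_t$ is nonincreasing.

**Lemma 3.** We have $\|b_t-\beta^*\|\le C(\sigma+d_t)$. If $t<T$ and $d_t\ge24\sigma/a_0$, then $d_{t+1}^2\le(1-a_0^2/32)d_t^2$.

*Proof.* Let $v=\beta^*-b_t$. By (5), the triangle inequality and (D4),

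$$
\begin{aligned}
\langle g_t,v\rangle&\ge\tfrac1n\big(\|y-X^\top b_t\|_1-\|y-X^\top\beta^*\|_1\big)\\
&\ge(P_n-2P_O)|\langle x,v\rangle|-2\sigma P_n|x_0|\ \ge\ a_0\|v\|-\lambda\|v\|_1-3\sigma .
\end{aligned}
$$

Also by (5),

$$
\langle g_t,v_{\Psi_t}\rangle\le\lambda(\|\beta^*\|_1-\|b_t\|_1)\le\lambda(2\sqrt k\|v\|-\|v\|_1).
$$

Subtracting gives

$$
\langle g_t,m_t\rangle\ge a_0\|v\|/2-3\sigma. \tag{6}
$$

By (D1), $\|(g_t)_J\|\le\sqrt2$ whenever $|J|\le Kk$. So the left side of (6) is at most $\sqrt2d_t$, which proves the first claim.

Since $\|v\|\ge d_t$, the second hypothesis and (6) give $\langle g_t,m_t\rangle\ge3a_0d_t/8$. A feature outside $\Psi_{t+1}$ has $|g_{t,j}|\le\sqrt{2/(Kk)}$, so $\langle g_t,m_{t+1}\rangle\le a_0d_t/8$. Therefore $\sqrt2\|m_t-m_{t+1}\|\ge a_0d_t/4$. Finally, $d_t^2=d_{t+1}^2+\|m_t-m_{t+1}\|^2$. ∎

**Lemma 4.** We have $\|\beta_t-\beta^*_{\Psi_t}\|\le C\tau(\sigma+d_t)$. For $t<T$,

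$$
\max_{j\notin\Psi_{t+1}}|G_j(\beta_t)|\le C\tau/\sqrt k,\qquad d_{t+1}\le C\tau(\sigma+d_t).
$$

*Proof.* If $\|\beta\|_0\le k$, then $\|H_k(z)-\beta\|\le2\|(z-\beta)_J\|$ for $J=\operatorname{supp}H_k(z)\cup\operatorname{supp}\beta$. This holds because $H_k(z)$ is a best $k$-term approximation of $z_J$. With Lemma 3 it gives $\|\bar b-\beta^*\|\le C(\sigma+d_t)$. Applying it again with $\beta=\beta^*_{\Psi_t}$, and using Lemma 2 at $\bar b$, proves the first claim.

The vector $\beta^*-\beta_t$ vanishes on at least $k$ of the $3k$ features with largest $|G_j(\beta_t)|$. By Lemma 2, one of these has score at most $C\tau/\sqrt k$ in magnitude. This proves the second claim.

Now apply Lemma 2 at $\beta_t$ with $J=\operatorname{supp}m_{t+1}$. It gives $\kappa d_{t+1}/s(\beta_t)\le\|G(\beta_t)_J\|+C\tau\le C\tau$. Since $s(\beta_t)\le C(\sigma+d_t)$, the third claim follows. ∎

**Theorem 5.** Assume (3), let $T\ge1$, and put $\rho=C\tau(T^{-1/2}+\omega^{1/2})$. With probability at least $1-1/p$, simultaneously for all $\beta^*,\sigma,u$ in (2), Algorithm 1 satisfies

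$$
\|\hat\beta-\beta^*\|\le\rho^T\|\beta^*\|+C\tau\sigma. \tag{7}
$$

If $\hat S$ consists of the samples with the smallest absolute residuals and $|\hat S|\le|S_*|$, then

$$
f_{\hat S}(\hat\beta)-f_{S_*}(\beta^*)\le\rho^{2T}f_{S_*}(0)+C\big(\varepsilon\log(e/\varepsilon)+\omega\big)^2f_{S_*}(\beta^*). \tag{8}
$$

When $n\ge T^2k\log p$, we have $\rho\le2C\tau/\sqrt T$.

*Proof.* By Lemma 4, $\|\hat\beta-\beta^*\|\le Cd_T+C\tau\sigma$. If $d_{T-1}\le24\sigma/a_0$, the same lemma gives $d_T\le C\tau\sigma$, and (7) follows. So assume $d_{T-1}>24\sigma/a_0$ and $d_T>0$. By Lemmas 3 and 4, for all $t<T$,

$$
d_{t+1}\le qd_t,\qquad q=\min\big\{C\tau,\ (1-a_0^2/32)^{1/2}\big\}.
$$

Every pass then retains a new element of $\operatorname{supp}\beta^*$, so $T<k$. We will prove

$$
\sum_{t<T}\frac{d_{t+1}}{d_t}\le C\Gamma,\qquad \Gamma=\tau(\sqrt T+T\sqrt\omega). \tag{9}
$$

The AM–GM inequality then gives $d_T\le(C\Gamma/T)^Td_0$, which proves (7).

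For $t<T$ define

$$
s_t=s(\beta_t),\qquad v_t=\frac{(\sigma,\beta^*-\beta_t)}{s_t},\qquad \bar v_t=v_t-\frac{m_{t+1}}{s_t},\qquad \theta_t=\frac{m_{t+1}}{d_{t+1}} .
$$

By Lemmas 2 and 4, $100d_t\le s_t\le Cd_t$ and $\|v_t\|\le1/100$. The vector $\bar v_t$ is the restriction of $v_t$ to $\{0\}\cup\Psi_{t+1}$. Set $m_j=0$ for $j>T$, and expand

$$
\theta_t=\sum_{r\ge0}q^r\theta_t^{(r)},\qquad \theta_t^{(r)}=\frac{m_{t+1+r}-m_{t+2+r}}{q^rd_{t+1}}. \tag{10}
$$

For fixed $r$, the vectors $\theta_t^{(r)}$ have norm at most one and disjoint supports inside $\operatorname{supp}\beta^*$. Also $\theta_t^{(r)}$ vanishes on $\{0\}\cup\Psi_{t+1}$. Thus $(\bar v_t,\theta_t^{(r)})_{t<T}$ is a triangular family.

Let $I_t=\{i:|u_i|\le d_t\}$, which contains $S_*$. Each sample $i$ has an index $j(i)\in\{0,\dots,T\}$ such that $i\in I_t$ exactly when $t<j(i)$. Put

$$
\Delta_{it}=\psi(\langle x_i,v_t\rangle+u_i/s_t)-1_{i\in I_t}\,\psi(\langle x_i,v_t\rangle).
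$$

Then $\langle G(\beta_t),\theta_t\rangle=A_t+B_t+D_t$, where

$$
\begin{aligned}
A_t&=P_{I_t}\big[\psi(\langle x,v_t\rangle)-\psi(\langle x,\bar v_t\rangle)\big]\langle x,\theta_t\rangle,\\
B_t&=P_{I_t}\psi(\langle x,\bar v_t\rangle)\langle x,\theta_t\rangle,\\
D_t&=\frac1n\sum_{i\in O}\Delta_{it}\langle x_i,\theta_t\rangle .
\end{aligned}
$$

*Step 1: the signal.* Write $A_t$ as an integral along the segment from $\bar v_t$ to $v_t$. Every $v$ on this segment has $\|v\|\le1/100$. By (4), (D1) and (D3),

$$
\begin{aligned}
P_{I_t}\psi'(\langle x,v\rangle)\langle x,\theta_t\rangle^2
&\ge\tfrac1{200}-P_n\big(1-\psi'(\langle x,v\rangle)\big)\langle x,\theta_t\rangle^2\\
&\ge\tfrac1{200}-9\|v\|^2-C\omega\ \ge\ \tfrac1{400}.
\end{aligned}
$$

Hence $A_t\ge d_{t+1}/(400s_t)\ge c\,d_{t+1}/d_t$.

*Step 2: the scores of missed features.* For each $r$, disjointness and Cauchy–Schwarz give $\sum_t\|\theta_t^{(r)}\|_1\le\sqrt{Tk}$. By (10) and Lemma 4,

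$$
\sum_t|\langle G(\beta_t),\theta_t\rangle|\le C\tau\sqrt T .
$$

*Step 3: deleted samples.* Let $N^{(r)}_j$ be the partial sums of the $r$-th triangular family. Since $j(i)=T$ on $S_*$,

$$
\Big|\sum_tB_t\Big|=\Big|\sum_rq^r\,\frac1n\sum_iN^{(r)}_{j(i)}(x_i)\Big|
\le\sum_rq^r\Big(|P_nN_T^{(r)}|+2P_O\max_j|N_j^{(r)}|\Big).
$$

The last term in the bracket is at most $C\Gamma$ by (D5).

To bound $P_nN_T^{(r)}$, remove from each $\bar v_t$ its restriction to $\Psi_t$. This restriction has norm at most $C\tau$ by Lemma 4. The resulting change in the $t$-th term is an integral of functions of the form in (D1). These have mean zero, because $\theta_t^{(r)}$ is supported away from the other vectors involved. So the total change is at most $CT\tau\omega$.

The vectors that remain are $(\sigma,m_t-m_{t+1})/s_t$. Together with the $\theta_t^{(r)}$ they have at most $T+2k\le3k$ nonzero entries. By (D5), $|P_nN_T^{(r)}|\le C\omega\sqrt T+CT\tau\omega$. Therefore $|\sum_tB_t|\le C\Gamma$.

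*Step 4: false responses.* Let $O_j=\{i\in O:j(i)=j\}$, $\varepsilon_j=|O_j|/n$ and $V_j=\varepsilon_j\log(e/\varepsilon_j)+\omega^2$. Fix $i\in O_j$. We always have $|\Delta_{it}|\le1$, and there are two further bounds.

- If $t<j$, then $|\Delta_{it}|\le|u_i|/s_t\le q^{j-1-t}$.
- If $t\ge j$, then $|u_i|>d_j$. By (4), $|\psi(z+h)|\le(1+|z|)/|h|$. Hence $|\Delta_{it}|\le Cq^{t-j}(1+|\langle x_i,v_t\rangle|)$.

Use $|\Delta_{it}|\le1$ for $t\in\{j-1,j\}$, and the geometric bounds for all other $t$. By Cauchy–Schwarz and (D2), the set $O_j$ contributes at most $C(\sqrt{\varepsilon_jV_j}+qV_j)$ to $\sum_t|D_t|$. By concavity,

$$
\sum_jV_j\le V:=\varepsilon\log\frac{e(T+1)}{\varepsilon}+(T+1)\omega^2 .
$$

We have $\varepsilon V\le CT\tau^2$ and $V\le C(\sqrt T+T\omega^2)$. Thus $\sum_t|D_t|\le C(\sqrt{\varepsilon V}+\tau V)\le C\Gamma$.

Steps 1–4 prove (9), and hence (7).

For (8), put $h=\beta^*-\hat\beta$ and $\tau'=\varepsilon\log(e/\varepsilon)+\omega\ge\tau$. By (D1) and (D2), $|P_{S_*}x_0\langle x,h\rangle|\le C\tau'\|h\|$. Since $f_{\hat S}(\hat\beta)\le f_{S_*}(\hat\beta)$, the left side of (8) is at most

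$$
nP_{S_*}\langle x,h\rangle^2+2n\sigma P_{S_*}x_0\langle x,h\rangle\le Cn(\|h\|^2+\sigma^2\tau'^2).
$$

By (D3), $n\|\beta^*\|^2\le200f_{S_*}(0)$ and $n\sigma^2\le200f_{S_*}(\beta^*)$. Insert (7) and enlarge the constant in $\rho$. ∎

**Remark 1 (Memory in bits).** Suppose a bound $R\ge\|\beta^*\|$ is known. Add independent $N(0,p^{-2T}R^2)$ noise to each response, and round each feature entry to precision $p^{-T-11}$ on arrival. The rounding error in $\langle x_i,\beta^*\rangle$ amounts to a change of at most $p^{-10}$ in the combined noise coordinate. So Lemma 1 applies to the rounded data. Since $\rho\ge1/p$, the error is at most $\rho^TR+C\tau\sigma$ after enlarging constants.

Every other quantity can be recomputed from the responses and the stored features, labeled by index and pass. Thus $O(T^2kn\log p)$ bits of state suffice in the model of the next section.

## VI. Lower Bounds

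**Definition 3 (Streaming algorithm).** A $(T,M)$-algorithm has free access to $y$ and to a random seed. It makes $T$ passes and keeps $M\ge1$ bits of state between consecutive features. Each update is an arbitrary measurable function of the state, the current feature, the time, $y$ and the seed. The output is a function of the final state, $y$ and the seed.

In this section we drop (3). We fix $\delta\in(0,1)$, let constants depend only on $\delta$, and assume

$$
p\ge p_0(\delta),\qquad 1\le T<k,\qquad T^3k^5M\le p^{1-\delta}. \tag{11}
$$

The hard instances have $T+1$ levels of relevant features. Each level looks like noise until the previous one is known. The levels arrive in reverse order, so a pass reveals only one of them.

**Definition 4 (Hidden instance).** Take at most $k$ indices $a$, each with a level $\ell(a)\in\{1,\dots,T+1\}$ and a coefficient $b_a$. Take a joint law of a response $y$ and feature values $\xi_a$. The instance is *$\chi$-hidden* if, for every $a$ with $\ell(a)\ge2$ and for $W=(y,(\xi_{a'})_{\ell(a')\le\ell(a)-2})$,

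$$
\chi^2\big(\mathrm{Law}(W,\xi_a)\ \big\|\ \mathrm{Law}(W)\otimes N(0,1)\big)\le\chi .
$$

To form the stream, draw $n$ independent samples from this law, so that $y$ and each $\xi_a$ lie in $\mathbb R^n$. Give each $a$ a block of $N=\lfloor p/k\rfloor$ positions. Order the blocks by decreasing level, after any leftover positions. Plant $\xi_a$, with coefficient $b_a$, at an independent uniform position $J_a$ of its block. All other features are independent standard Gaussians with coefficient zero.

**Lemma 6.** Assume (11) and $n\chi\le\frac\delta2\log p$. On a $\chi$-hidden instance, every $(T,M)$-algorithm has $\|\hat\beta-\beta^*\|\ge\|b\|/2$ with probability at least $0.9$, where $b$ is the part of $\beta^*$ on level $T+1$.

*Proof.* Fix the seed and the leftover features. Write $U_a=(J_a,\xi_a)$. The *transcript* is the list of states at the ends of the blocks. For given $y$, the inputs that produce a given prefix of the transcript form a product set $\prod_aA_a$, with one factor for each block.

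Let $\alpha_a$ be the Gaussian measure of $A_a$. Let $h_a(j,\xi)$ be its Gaussian measure when feature $j$ is fixed to $\xi$. Given $y$ and all the $U_a$, the prefix has probability $\prod_ah_a(U_a)$. Replacing block $a$ by a fresh Gaussian block, while keeping $y$ and the $U_a$, replaces the factor $h_a(U_a)$ by $\alpha_a$.

For $t<\ell(a)$, call the end of block $a$ in pass $t$ a *checkpoint*. Say that it *fails* if $h_a(U_a)>(1+1/k)\alpha_a$ for the prefix ending there.

Suppose $(t,a)$ is the first failure. Every other block $a'$ of level at least $t$ is either unread or was last read at a checkpoint. For level exactly $t$, this holds because the block comes after $a$ in the stream. The set $A_{a'}$ changes only when block $a'$ is read, so $h_{a'}(U_{a'})\le(1+1/k)\alpha_{a'}$. Summing over prefixes, the probability that $(t,a)$ is the first failure is at most $e$ times the probability that it fails when all these other blocks are fresh.

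In that experiment, the conditional probability of failure depends only on $y$, on $U_a$, and on the $U_{a'}$ of level below $t$. By Definition 4 and Cauchy–Schwarz, its mean is at most $\sqrt{(1+\chi)^nQ}$. Here $Q$ is the probability of failure when, in addition, $\xi_a$ is an independent Gaussian vector.

In this last experiment, block $a$ is Gaussian and independent of $y$, $J_a$ and the other blocks. Condition on $y$ and the other blocks. The prefix is determined by the at most $T$ states written at the end of block $a$. So the possible sets $A_a$ form a partition with at most $2^{TM}$ cells.

Given a cell of positive measure, feature $j$ has density $\phi_j=h_a(j,\cdot)/\alpha_a$ with respect to the Gaussian law. Superadditivity of relative entropy with respect to a product measure gives

$$
\sum_jE(\phi_j\log\phi_j-\phi_j+1)\le\log(1/\alpha_a).
$$

For $\phi>1+1/k$ we have $\log\phi-1+1/\phi\ge\frac12(1-1/\phi)^2\ge1/(8k^2)$. Hence the probability of failure given the cell is

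$$
\frac1N\sum_jE\,\phi_j1_{\phi_j>1+1/k}\le\frac{8k^2}N\log\frac1{\alpha_a}.
$$

Averaging over cells gives $Q\le8k^2TM/N$. There are at most $Tk$ checkpoints, and $N\ge p/(2k)$. So the probability that any checkpoint fails is at most

$$
eTk\sqrt{8p^{\delta/2}k^2TM/N}\le11p^{-\delta/4}.
$$

The same comparison applies to full transcripts. The probability that no checkpoint fails and the error is below $\|b\|/2$ is at most $e$ times the probability of such an error when all blocks of level $T+1$ are fresh. In that experiment, $\hat\beta$ is independent of the planted positions in those blocks.

Let $\theta$ be the normalized restriction of $\hat\beta$ to those blocks, with $\theta=0$ if the restriction vanishes. Error below $\|b\|/2$ requires $\langle\theta,b\rangle^2\ge\frac34\|b\|^2$. This in turn requires $\sum_{\ell(a)=T+1}\theta_{J_a}^2\ge3/4$. The sum has mean at most $1/N$. In total, the probability of error below $\|b\|/2$ is at most $11p^{-\delta/4}+4e/(3N)\le0.1$. ∎

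The next lemma hides all the levels exactly. Hiding them one at a time would cost a corruption fraction of order $\rho T$. We pay about $\rho\sqrt T$.

**Lemma 7.** Let $0<\eta\le1/4$, $L=T+1$ and $\rho=c\eta/(\sqrt T\log(e/\eta))$. There is a joint law of $z\sim N(0,I_L)$ and $y\in\mathbb R$ such that:

1. $y=\sum_{t=1}^L\rho^{t-1}z_t$ with probability at least $1-C\eta$;
2. for each $\ell\ge2$, the variable $z_\ell$ is independent of $(y,z_1,\dots,z_{\ell-2})$.

*Proof.* *Step 1: correlated variables with property 2.* Let $B^2=2\log(L/\eta)$, and let $[w]$ denote $w$ clipped to $[-B,B]$. Let $g$ be Huber's density, defined by $(\log g)'(w)=-[w]$. Its mass outside $[-B,B]$ and its total variation distance from $N(0,1)$ are both $O(\eta/L)$. Under $g$, the variable $[w]$ is symmetric and sub-Gaussian with an absolute constant.

Draw $w_1,\dots,w_L$ independently from $g$, set $w_{L+1}=0$, and put

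$$
\zeta_t=w_t-\rho[w_{t+1}].
$$

With probability $1-O(\eta)$ no clipping occurs, and then $w_1=\sum_t\rho^{t-1}\zeta_t$. The density of $\zeta_t$ is $g_t(z)=\mathbb E\,g(z+\rho[w_{t+1}])$. It satisfies

$$
\|g_t-g\|_1\le C\rho^2,\qquad \log g_t\ge\log g-C\rho^2. \tag{12}
$$

The first bound follows from Taylor's formula, symmetry and $\|g''\|_1\le C$. The second follows from Jensen's inequality, symmetry and $(\log g)''\ge-1$.

*Step 2: the likelihood ratio.* Let $\Lambda_t$ be the density of $(\zeta_1,\dots,\zeta_t)$ relative to $g_1\otimes\dots\otimes g_t$. Given $w_{t+1}$, the Lebesgue density of this vector at $z$ is $\prod_{s\le t}g(w_s)$, where $w_s=z_s+\rho[w_{s+1}]$ is computed backwards.

Changing $w_{t+1}$ moves $w_s$ by at most $2B\rho^{t+1-s}$, and $\log g$ is $B$-Lipschitz. So the logarithm of the conditional density changes by at most $4B^2\rho\le\eta/2$. By Bayes' rule, conditioning on $\zeta_1,\dots,\zeta_t$ multiplies the density of $w_{t+1}$ by at most $e^{\eta/2}$. The variable $w_{t+2}$ remains independent. Hence

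$$
\Lambda_{t+1}\le e^{\eta/2}\Lambda_t,\qquad \Lambda_1=1. \tag{13}
$$

Comparing with the conditional density at the actual $w_{t+1}$, and using (12), gives

$$
\begin{aligned}
\log\Lambda_t(\zeta)&\le\frac\eta2+\sum_{s\le t}\log\frac{g(w_s)}{g_s(\zeta_s)}\\
&\le\frac\eta2+\sum_{s\le t}\Big(-\rho[w_s][w_{s+1}]+\frac{\rho^2}2[w_{s+1}]^2+C\rho^2\Big).
\end{aligned}
$$

The products $[w_s][w_{s+1}]$ with even $s$ are independent, centered and subexponential. The same is true for odd $s$. By the maximal form of Bernstein's inequality, with probability at least $1-\eta$ the last sum is at most $C(\rho\sqrt T+\rho^2T)\log(e/\eta)\le\eta/2$ for all $t$. On this event, $\Lambda_t\le e^\eta$ for all $t$.

*Step 3: stopping.* Let $t_*$ be the first $t$ with $\Lambda_t>e^\eta$, or $\infty$ if there is none. Form $\zeta'$ by replacing each $\zeta_s$ with $s\ge t_*+2$ by a fresh draw from $g_s$. Then $\zeta'=\zeta$ with probability at least $1-\eta$. The density of $\zeta'$ relative to $\pi=\bigotimes_tg_t$ is $\Lambda_{\min(t_*+1,L)}$, which is at most $e^{2\eta}$ by (13).

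The vector $(w_1,\zeta'_1,\dots,\zeta'_{\ell-2})$ and the event $\{t_*\le\ell-2\}$ are determined by $w_1,\dots,w_{\ell-1}$ and the fresh draws of index at most $\ell-2$. Both $\zeta_\ell$ and the $\ell$-th fresh draw are independent of these and have density $g_\ell$. So $(\zeta',w_1)$ has property 2, with $\zeta'_\ell\sim g_\ell$.

*Step 4: independent Gaussian features.* Define a law of $(z,y)$ by

$$
e^{-2\eta}\,\mathrm{Law}(\zeta',w_1)+\big(\pi-e^{-2\eta}\,\mathrm{Law}(\zeta')\big)\otimes\delta_0 .
$$

By Step 3 this is a probability measure, and its $z$-marginal is $\pi$. Consider the condition that the marginal of $(y,z_1,\dots,z_{\ell-2},z_\ell)$ equals the marginal of $(y,z_1,\dots,z_{\ell-2})$ times $g_\ell$. This condition is linear in the measure. It holds for $\mathrm{Law}(\zeta',w_1)$, for $\pi\otimes\delta_0$ and for $\mathrm{Law}(\zeta')\otimes\delta_0$. So it holds for their combination.

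Finally, pass each $z_t$ independently through a maximal coupling from $g_t$ to $N(0,1)$. This preserves property 2. It changes $z$ with probability $O(\eta+L\rho^2)=O(\eta)$. Adding the exceptional probabilities of the four steps proves property 1. ∎

**Theorem 8.** Assume (11). Let $R>0$, $\sigma\ge0$ and $0<\varepsilon\le1/2$, and fix any $(T,M)$-algorithm. For each bound below, there are a vector $\beta^*$ with $\|\beta^*\|\le R$ and an adversary in model (2) such that the bound holds with probability at least $3/4$.

- **(a)** For every $n$,
$$\|\hat\beta-\beta^*\|\ge\Big(\frac{c\,\varepsilon}{\sqrt T\log(e/\varepsilon)}\Big)^TR .$$
- **(b)** If $\omega\le1$, then $\|\hat\beta-\beta^*\|\ge(c\,\omega/\sqrt T)^TR$.
- **(c)** If $n\le\frac\delta4k^2\log p$, then $\|\hat\beta-\beta^*\|\ge c\min\{R,\sigma\varepsilon\sqrt{\log(e/\varepsilon)}\}$. If also $\varepsilon>\varepsilon_0$ and $n\ge5(\varepsilon-\varepsilon_0)^{-2}$, then $\|\hat\beta-\beta^*\|\ge R/2$.

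*Proof.* In each instance below the planted features are independent standard Gaussians. So $X$ has the required law for every choice of positions. The adversary draws each response from its conditional law given the features and the noise. If this would change more than $\varepsilon n$ responses, it changes none. We ensure that this happens with probability at most $1/20$. Lemma 6 and averaging over the positions then give a fixed $\beta^*$.

(a) Apply Lemma 7 with $\eta=c\varepsilon$, so that $C\eta\le\varepsilon/20$. Plant $z_t$ at level $t$ with coefficient $R\rho^{t-1}/2$, and use the response $Ry/2+\sigma x_0$. This instance is $0$-hidden, and its last coefficient is $R\rho^T/2$. Markov's inequality controls the number of corruptions.

(b) Use no corruption. Give level $t$ exactly $m=\lfloor k/(T+1)\rfloor\ge k/(4T)$ features, each with coefficient $R\rho^{t-1}/(2\sqrt m)$, where $\rho^2=\delta m\log p/(4n)\le1/8$. After the levels up to $\ell-2$ are subtracted from $y$, a feature of level $\ell$ has squared correlation $r^2\le\rho^2/m$ with the remainder. Its divergence in Definition 4 is $r^2/(1-r^2)\le2\rho^2/m$. So Lemma 6 applies.

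(c) Put $k$ features at level $T+1$, each with coefficient $b/\sqrt k$. Let $z=k^{-1/2}\sum_a\xi_a$ and $y^\circ=bz+\sigma x_0$. For a threshold $t$, define

$$
\mu(A)=\mathbb E\big[z1_{|z|\le t}1_{y^\circ\in A}\big],\qquad B_t=\mathbb E|z|1_{|z|>t}.
$$

By symmetry, the positive and negative parts $\mu^\pm$ each have mass $\|\mu\|/2$, where $\|\mu\|$ is the total variation norm. Suppose that $\|\mu\|\le B_t$.

If $|z|\le t$, keep $y=y^\circ$. Otherwise, with probability $\|\mu\|/B_t$, draw $y$ from normalized $\mu^-$ when $z>t$ and from normalized $\mu^+$ when $z<-t$. With the remaining probability set $y=0$. Then $\mathbb E[z1_{y\in A}]=\mu(A)+\mu^-(A)-\mu^+(A)=0$, so $\mathbb E[z\mid y]=0$.

Expanding in the orthonormal Hermite polynomials $\mathsf h_d$, the divergence in Definition 4 is

$$
\sum_{d\ge1}k^{-d}\,\mathbb E\big(\mathbb E[\mathsf h_d(z)\mid y]\big)^2\le\sum_{d\ge2}k^{-d}\le2/k^2 .
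$$

Lemma 6 therefore gives error at least $b/2$. It remains to choose $t$ and $b$.

For the first claim we may assume $\sigma>0$. For any $|f|\le1$, the map $z\mapsto\mathbb E f(bz+\sigma x_0)$ is $(b/\sigma)$-Lipschitz. Since $\mathbb E z1_{|z|\le t}=0$, this gives $\|\mu\|\le b/\sigma$. Choose $t$ with $\Pr(|z|>t)=\varepsilon/20$, and take $b=\min\{R,\sigma B_t\}$. Then $B_t\ge c\varepsilon\sqrt{\log(e/\varepsilon)}$, and Markov's inequality controls the number of corruptions.

For the second claim take $t=t_0$ and $b=R$. Then $\|\mu\|\le\mathbb E|z|1_{|z|\le t_0}=B_{t_0}$. Each response is corrupted with probability at most $\varepsilon_0$, and Chebyshev's inequality controls their number. ∎

Part (c) shows that, for $n\le\frac\delta4k^2\log p$, neither the threshold $\varepsilon_0$ nor the order of the term $\sigma\varepsilon\sqrt{\log(e/\varepsilon)}$ in Theorem 5 can be improved. Part (b) matches the dependence of $\rho$ on $\omega$ when $n\ge T^2k\log p$. Part (a) gives the main consequence.

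**Corollary 9.** Let $\sigma=0$ and $0<\varepsilon\le\bar\varepsilon<\varepsilon_0$. Assume (11), $n\ge C(T^2+\varepsilon^{-2})k\log p$ and $M\ge CT^2kn\log p$. Let $\mathcal E_T$ be the infimum of the errors that a $(T,M)$-algorithm can guarantee with probability $1/2$ for all $\|\beta^*\|\le1$ and all adversaries. Then, with constants depending only on $\bar\varepsilon$ and $\delta$,

$$
\Big(\frac{c\,\varepsilon}{\sqrt T\log(e/\varepsilon)}\Big)^T\le\mathcal E_T\le\Big(\frac{C\varepsilon\sqrt{\log(e/\varepsilon)}}{\sqrt T}\Big)^T .
$$

In particular, $\mathcal E_T=(\varepsilon/\sqrt T)^{(1+o(1))T}$ as $T/\varepsilon^2\to\infty$. Suppose $\varepsilon$ is fixed, $\nu\to0$, and the hypotheses hold for all $T\le\log(1/\nu)$. Then the number of passes that is necessary and sufficient for error $\nu$ is

$$
(2+o(1))\frac{\log(1/\nu)}{\log\log(1/\nu)} .
$$

*Proof.* The hypotheses imply (3) and $\omega\le\min\{\varepsilon,1/T\}$. The two bounds follow from Theorem 8(a), Theorem 5 and Remark 1. For fixed $\varepsilon$ they give $\log(1/\mathcal E_T)=\frac12T\log T+O(T)$, and inverting this gives the last claim. ∎

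**Remark 2 (Good conditioning is not enough).** Lemma 6 does not require the planted features to be independent of each other. Take independent centered Gaussians $w_1,\dots,w_{T+1}$, put $w_{T+2}=0$, and choose the variances so that each $\xi_t=w_t-w_{t+1}/4$ has variance one. The covariance of the $\xi_t$ has eigenvalues in $[1/2,3/2]$. The uncorrupted instance $y=w_1=\sum_t4^{1-t}\xi_t$ is $0$-hidden, so the error is at least $4^{-T}/2$. Thus no superlinear rate holds over all well-conditioned Gaussian designs with unknown covariance.

## VII. Conclusion

For Gaussian features, we replaced the constant coefficient in the bound of Zhang et al. by one that decays like $(C\tau^2/T)^T$. We also showed that adversarial responses prevent any small-memory algorithm from doing substantially better. For each fixed corruption fraction in $(0,\varepsilon_0)$, this determines the number of passes up to a factor $1+o(1)$.

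Two questions remain. As $\varepsilon\to0$, the bases of the two bounds in Corollary 9 differ by a factor $O(\log^{3/2}(e/\varepsilon))$. Also, the algorithm stores $O(Tk)$ features, and we do not know whether $O(k)$ suffice for the same rate.
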